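# The Exact Cost of Output Feedback in Cooperative Learning for Nonholonomic UGVs with Wheel Slip and Torque Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ identical unicycle-type unmanned ground vehicles (UGVs) drives for a time $T$ and learns its common velocity-dependent dynamics from pose measurements. We determine the best accuracy that any cooperative algorithm can guarantee as $T\to\infty$, when the torques and the wheel slip contain white noise. The dynamics are a known viscous term plus an unknown bounded function, and the initial velocities are Gaussian. The answer is governed by the velocity error variance $P$ of the nominal Kalman smoother. For functions with Fourier smoothness $s>1$ and norm at most $L$, the minimax error is $(1+o(1))L(P/\log nT)^{s/2}$. With exact velocity measurements, it decays polynomially. For Gaussian radial basis function (RBF) networks of width $\beta$ with locally bounded total weight, the minimax error is $(nT)^{-\beta^2/(2\beta^2+4P)+o(1)}$. The lower bounds hold for every well-posed feedback law and every communication scheme. They follow from a tunnelling estimate for the nonlinear filter. The matching upper bounds use torques of unrestricted size. Without any torque, a power of $1/\log nT$ is still attainable.

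## 1 Introduction

A wheeled vehicle is subject to forces that depend on its velocity and are poorly known. Deterministic learning identifies such forces with an RBF network during closed-loop operation [2], and consensus lets several agents share the work [3]. Dong, Stegagno, Yuan and Zeng [1] proposed doing this for unicycle-type vehicles without velocity sensors. They feed the network with estimates from a high-gain observer. Their analysis is noise-free, and they point out that noise limits the usable observer gain.

This raises a basic question about learning by output feedback. With noise, the argument of the unknown function is never known exactly. Can more vehicles, longer runs or better feedback make up for this, and at what cost?

The control literature gives error bounds for noisy high-gain observers [4], compensation of parametrized friction without velocity measurements [5], and deterministic learning under finite-time excitation [6]. These results concern particular designs and do not limit what other algorithms can learn.

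In statistics, the drift of a diffusion with observed state can be estimated at a polynomial rate [7], even from low-frequency samples [8]. The closest results to ours concern Gaussian measurement errors. Fan and Truong [9] proved logarithmic rates for regression with noisy covariates. Sharp asymptotics are known for density deconvolution [10, 11], and there are upper bounds for hidden Markov chains [12]. In those models each sample carries an error of prescribed variance. Here the hidden state is observed continuously, its uncertainty depends on the unknown dynamics, and the learner steers it. We know of no earlier minimax rate for this problem.

The contributions of this paper are as follows. They are proved under Assumptions 1 and 2 below.

i) Two dissipative friction laws that differ by a small ripple of wave number $k$ are shown to be indistinguishable until $nT$ reaches $e^{(1-o(1))Pk^2}$, whatever feedback is used (Theorem 1).

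ii) A cooperative experiment and estimator attain this exponent when the torque is unrestricted (Theorem 2).

iii) The minimax error is obtained with its exact constant for finite Fourier smoothness, and with its exact exponent for Gaussian RBF networks (Theorem 3).

iv) With zero torque, a power of $1/\log nT$ is attainable. The same estimator has a polynomial rate when velocities are known exactly (Theorem 4).

Section 2 states the problem. Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

**Notations.** $N=nT$ is the total driving time. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The supremum norm on $\Omega$ is $\|\cdot\|_\Omega$. Total variation distance and Kullback–Leibler divergence are written TV and KL. Positive constants $c_0,C$ may change from line to line. They never depend on $n$, $T$, $k$, $h$, the feedback law, or the particular function in the class considered.

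## 2 Preliminaries and problem statement

### 2.1 RBF networks and smoothness classes

We use two classes of functions $F:\mathbb R^2\to\mathbb R^2$.

The class $\mathcal N_\beta(L)$ consists of all finite Gaussian networks
$$F(u)=\sum_j W_j\,e^{-|u-\mu_j|^2/\beta^2},\qquad \sum_{\mu_j\in z+[0,1)^2}|W_j|\le L\quad\text{for all }z\in\mathbb Z^2 .$$
The centers and the number of neurons are arbitrary.

For $s>1$, the Barron-type class $\mathcal B_s(L)$ consists of the functions
$$F(u)=\int e^{i\xi\cdot u}\mu(d\xi),\qquad \int\max(1,|\xi|)^s\,|\mu|(d\xi)\le L,$$
where $\mu$ is a $\mathbb C^2$-valued measure.

Both classes are uniformly bounded and uniformly Lipschitz. In $\mathcal N_\beta(L)$, the derivatives of each order are uniformly bounded.

### 2.2 Vehicle model and problem statement

Vehicle $i$ has pose $\mathbf q_i=(x_i,y_i,\theta_i)$ and velocity $u_i=(u_i^1,u_i^2)=(v_i,\omega_i)$. We divide the reduced dynamics of [1] by the known inertia matrix and add two noises:
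$$d\mathbf q_i=J(\mathbf q_i)\,dZ_i,\qquad dZ_i=u_i\,dt+\sigma\,dB_i',\qquad J=\begin{bmatrix}\cos\theta_i&0\\ \sin\theta_i&0\\0&1\end{bmatrix},\tag{1}$$
$$du_i=\big(\tau_i-H(u_i)\big)dt+\nu\,dB_i,\qquad H(u)=Au+F(u).\tag{2}$$
Here $B_i$ and $B_i'$ are standard planar Brownian motions. They model torque disturbances and slip in the rolling direction. The nonholonomic constraint still holds.

Every pose is measured exactly and continuously. Since $J^TJ=I$, this is equivalent to observing $Z_i$, with $Z_i(0)=0$. The case $\sigma=0$ would give the velocities exactly.

**Assumption 1.** The matrices $A=\operatorname{diag}(a_j)$, $\nu=\operatorname{diag}(\nu_j)$ and $\sigma=\operatorname{diag}(\sigma_j)$ are known and positive definite. The initial poses are deterministic. The initial velocities are centered Gaussian with the nominal stationary covariance $\nu^2(2A)^{-1}$. All initial velocities and Brownian motions are independent.

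To separate the known effect of the torque, put
$$\dot c_i=\tau_i-Ac_i,\quad c_i(0)=0,\qquad w_i=u_i-c_i,\qquad Y_i(t)=Z_i(t)-\int_0^tc_i\,dr .$$
Then
$$dw_i=-\big(Aw_i+F(w_i+c_i)\big)dt+\nu\,dB_i,\qquad dY_i=w_i\,dt+\sigma\,dB_i'.\tag{3}$$
Thus the torque only shifts the argument of $F$.

**Assumption 2.** The torques are locally integrable. They may depend on the past poses of all vehicles and on an independent random seed. The loop is well posed, in the sense that the $c_i$ are nonanticipative measurable functionals of $(Y_1,\dots,Y_n)$ and the seed.

This permits unlimited communication, so it covers consensus laws on any graph.

Fix a closed square $\Omega$ of operating velocities. Our objective is to find
$$\mathcal R(\mathcal F;n,T)=\inf_{\tau,\ \widehat F}\ \sup_{F\in\mathcal F}\ \mathbb E_F\|\widehat F-F\|_\Omega ,\tag{4}$$
where $\widehat F$ is any estimator based on the data up to time $T$. The loss is the largest error in the predicted torque needed to hold a velocity in $\Omega$.

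We always project the values of $\widehat F$ onto a fixed ball containing the values of all $F\in\mathcal F$. This cannot increase the loss, and it makes the loss bounded.

### 2.3 Nonlinear filtering

We recall three standard facts [13].

First, let $\mathbb Q$ be the law under which the $w_i$ are stationary Ornstein–Uhlenbeck processes, the $\sigma^{-1}Y_i$ are Brownian motions, and all of these and the seed are independent. By Girsanov's theorem, the law $\mathbb P_F$ of (3) has density $\prod_i\Lambda_i(T)$ with respect to $\mathbb Q$, where
$$\log\Lambda_i(t)=-\int_0^t\nu^{-2}F\cdot(dw_i+Aw_i\,dr)-\frac12\int_0^t|\nu^{-1}F|^2dr+\int_0^t\sigma^{-2}w_i\cdot dY_i-\frac12\int_0^t|\sigma^{-1}w_i|^2dr$$
and $F$ is evaluated at $w_i+c_i$.

Second, let $\mathcal Y_t$ be generated by the seed and all observations up to time $t$. The Kallianpur–Striebel formula and the product form of the density give
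$$\bar w_i(t):=\mathbb E_F[w_i(t)\mid\mathcal Y_t]=\frac{\mathbb E_w[w_i(t)\Lambda_i(t)]}{\mathbb E_w[\Lambda_i(t)]}.\tag{5}$$
Here $\mathbb E_w$ integrates over the Ornstein–Uhlenbeck path, with $Y_i$ and $c_i$ held fixed.

Third, the density of $\mathbb P_F$ on $\mathcal Y_t$ is the stochastic exponential of $\sum_i\int\sigma^{-2}\bar w_i\cdot dY_i$. For two models $F_\pm$ and an observation stopping time $t_*\le T$, it follows that
$$\mathrm{KL}\big(\mathbb P_+|_{\mathcal Y_{t_*}},\mathbb P_-|_{\mathcal Y_{t_*}}\big)=\frac12\sum_i\mathbb E_+\int_0^{t_*}|\sigma^{-1}(\bar w_i^+-\bar w_i^-)|^2dt .\tag{6}$$

## 3 Main results

### 3.1 Observer design and the constant $P$

Define
$$\lambda_j=\sqrt{a_j^2+\nu_j^2/\sigma_j^2},\qquad P_j=\frac{\nu_j^2}{2\lambda_j},\qquad P=\max(P_1,P_2).\tag{7}$$
The number $P_j$ is the steady-state smoothing variance of channel $j$ when $F=0$. We need a finite-window version of the two-filter smoother [14].

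Consider one channel and drop its index. Suppose that $dw=-(aw+f_0)dt+\nu\,dB$ on $[t_0-\ell,t_0]$ and on $[t_1,t_1+\ell]$, where $f_0$ is constant and $t_0\le t_1$. On these two intervals respectively, put
$$\varphi_-(r)=\frac{\sinh\lambda(r-t_0+\ell)}{\sinh\lambda\ell},\qquad \varphi_+(r)=\frac{\sinh\lambda(t_1+\ell-r)}{\sinh\lambda\ell}.$$
The forward and backward observers are
$$\check w_\pm=\mp\Big[\int(\dot\varphi_\pm-a\varphi_\pm)\,dY-f_0\int\varphi_\pm\,dr\Big].\tag{8}$$

**Lemma 1.** The errors $e_-=\check w_--w(t_0)$ and $e_+=\check w_+-w(t_1)$ are centered Gaussian variables, each depending only on the noise increments in its own interval. There is $\Theta\in[1/2,1)$ such that $e=\Theta e_-+(1-\Theta)e_+$ is independent of $e_+-e_-$. Moreover, $\operatorname{Var}e\to\nu^2/(2\lambda)$ as $\ell\to\infty$.

*Proof:* Integrating $d(\varphi_\pm w)$ gives
$$e_\pm=\mp\Big[\sigma\int(\dot\varphi_\pm-a\varphi_\pm)\,dB'-\nu\int\varphi_\pm\,dB\Big].$$
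The variances are $V_\pm=\sigma^2(\lambda\coth\lambda\ell\pm a)$. The choice $\Theta=V_+/(V_++V_-)$ makes $e$ and $e_+-e_-$ uncorrelated, and
$$\operatorname{Var}e=\frac{V_+V_-}{V_++V_-}\longrightarrow\frac{\sigma^2(\lambda^2-a^2)}{2\lambda}=\frac{\nu^2}{2\lambda}.$$
*Q.E.D.*

For the two channels together, $\Theta$ and $\Sigma_\ell=\operatorname{Cov}e$ are diagonal matrices. We write $P(\ell)$ for the largest entry of $\Sigma_\ell$, so that $P(\ell)\to P$.

### 3.2 Dynamics that feedback cannot distinguish

Fix a channel $j$, with unit vector $\mathbf e_j$, and constants $s>1$ and $C_0>0$. Consider
$$F_\pm(u)=\pm b\sin(ku^j)\,\mathbf e_j,\qquad e^{-C_0k^2}\le b\le C_0k^{-s}.\tag{9}$$
For large $k$, both friction laws $Au+F_\pm(u)$ are odd, analytic and strongly monotone.

The amplitude $b$ may be only polynomially small, while we need an exponentially small bound. A truncated expansion in $b$ is therefore insufficient. We instead write the filter as a perturbed harmonic oscillator, using the connection between filtering and Schrödinger operators [15], and apply an Agmon-type weighted estimate [16] in frequency space.

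In the next lemma we consider one vehicle and drop the indices $i,j$. In particular, $P$ stands for $P_j$.

**Lemma 2.** Fix $\delta\in(0,1)$. Let $c$ be any continuous path on $[0,t]$. Let $Y$ be a continuous path whose increments over intervals of length at most one are bounded by $k\log k$. Then the filters (5) for the models (9) satisfy
$$|\bar w^+(t)-\bar w^-(t)|\le b\,\exp\!\big(-(1-\delta)Pk^2/2+o(k^2)\big)$$
as $k\to\infty$, uniformly in $t$, $b$, $c$ and $Y$.

*Proof:* **Step 1: reduction to an oscillator.** Let $m\in C^1[0,t]$ solve, in the sense of distributions,
$$-\ddot m+\lambda^2m=\frac{\nu^2}{\sigma^2}\dot Y,\qquad \dot m(0)=am(0),\qquad \dot m(t)=-am(t).$$
Explicitly,
$$m(r)=\frac P{\sigma^2}\int_0^te^{-\lambda|r-r'|}dY(r')+\gamma_0e^{-\lambda r}+\gamma_1e^{-\lambda(t-r)} .$$
Integration by parts on unit intervals bounds the first term and its derivative by $Ck\log k$. The linear system for $\gamma_0,\gamma_1$ has diagonal entries of modulus $\lambda+a$ and off-diagonal entries of modulus at most $\lambda-a$. Hence $g=\dot m+am$ satisfies $|g|\le Ck\log k$, uniformly in $t$.

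Make the Cameron–Martin shift $w=m+z$ in (5). Apart from the terms containing $F$, the part of the exponent that is linear in $z$ is
$$-\frac{2a}{\nu^2}m(0)z(0)-\frac1{\nu^2}\int g\,(dz+az\,dr)+\frac1{\sigma^2}\int z\,(dY-m\,dr).$$
It vanishes by the equation and boundary conditions for $m$.

Put $f_r(z)=b\sin\big(k(z+m(r)+c(r))\big)$ and $\chi(z)=e^{-az^2/(2\nu^2)}$. By the Girsanov and Feynman–Kac formulas, the conditional density of $z(t)$ is proportional to the solution at time $t$ of
$$\partial_rp=\frac{\nu^2}2p''+\big((az\pm f_r)p\big)'-\Big(\frac{z^2}{2\sigma^2}\pm\frac{gf_r}{\nu^2}\Big)p,\qquad p(0)=\chi^2 .$$
Substituting $p=e^{(a-\lambda)r/2}\chi\psi$ gives
$$\partial_r\psi^\pm=-\mathcal S\psi^\pm\pm\mathcal V_r\psi^\pm,\qquad \psi^\pm(0)=\chi,\tag{10}$$
where
$$\mathcal S=-\frac{\nu^2}2\partial_z^2+\frac{\lambda^2z^2}{2\nu^2}-\frac\lambda2,\qquad \mathcal V_r\psi=\Big(\partial_z-\frac{az+g(r)}{\nu^2}\Big)(f_r\psi).$$
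The solutions are nonnegative, and
$$\bar w^\pm(t)=m(t)+\rho(\psi^\pm(t)),\qquad \rho(\psi)=\frac{\langle z\chi,\psi\rangle}{\langle\chi,\psi\rangle}.\tag{11}$$

The operator $\mathcal S$ has simple eigenvalues $0,\lambda,2\lambda,\dots$ and unit ground state $\psi_*\propto e^{-\lambda z^2/(2\nu^2)}$. Let $Q$ be its quadratic form and put $\|\phi\|_1^2=\|\phi\|^2+Q(\phi)$. Integration by parts yields
$$|\langle\phi,\mathcal V_r\psi\rangle|\le\kappa\|\phi\|_1\|\psi\|,\qquad \kappa=Cbk\log k\to0 .\tag{12}$$
Thus (10) is a standard parabolic equation on the form domain of $\mathcal S$, and the energy identities below are valid.

**Step 2: the distant past is forgotten.** Let $\psi$ solve either equation in (10), started from $\chi$ at any time. Write $\psi=\alpha\psi_*+\psi_\perp$ with $\psi_\perp\perp\psi_*$. The spectral gap and (12) give
$$|\dot\alpha|\le\kappa\|\psi\|,\qquad \frac d{dr}\|\psi_\perp\|^2\le-\lambda\|\psi_\perp\|^2+C\kappa^2\|\psi\|^2 .$$
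Hence $\zeta=\|\psi_\perp\|^2/\alpha^2$ satisfies
$$\dot\zeta\le-\lambda\zeta+C\kappa^2(1+\zeta)+2\kappa\zeta\sqrt{1+\zeta}.$$
For small $\kappa$, it cannot exceed its initial value by more than one. Also, $\chi\ge c_0\psi_*$ pointwise, since $a<\lambda$. Therefore
$$\|\psi\|\le C\alpha,\qquad \langle\chi,\psi\rangle\ge c_0\alpha,\qquad |\dot\alpha|\le C\kappa\alpha,\qquad |\rho(\psi)|\le C.\tag{13}$$

Let $T_k=(2C_0+P)k^2/\lambda$ and $t_0=\max(0,t-T_k)$. Let $\tilde\psi^\pm$ solve (10), restarted from $\chi$ at time $t_0$. We claim that
$$|\rho(\psi^\pm(t))-\rho(\tilde\psi^\pm(t))|\le Ce^{-\lambda T_k/2}\le Cb\,e^{-Pk^2/2}.\tag{14}$$
This is trivial if $t_0=0$. Otherwise, fix a sign and put $\Xi=\psi\otimes\tilde\psi-\tilde\psi\otimes\psi$. On antisymmetric functions, $\mathcal S\otimes I+I\otimes\mathcal S\ge\lambda$. Applying (12) in each variable gives, for small $\kappa$,
$$\|\Xi(t)\|\le e^{-3\lambda T_k/4}\|\Xi(t_0)\|.$$
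Furthermore,
$$\rho(\psi)-\rho(\tilde\psi)=\frac{\langle z\chi\otimes\chi,\Xi\rangle}{\langle\chi,\psi\rangle\langle\chi,\tilde\psi\rangle}.$$
By (13), the modulus of this ratio at time $t$ is at most $Ce^{-(3\lambda/4-C\kappa)T_k}$. This proves (14).

**Step 3: tunnelling.** Put $\psi_0=(\tilde\psi^++\tilde\psi^-)/2$ and $\psi_1=(\tilde\psi^+-\tilde\psi^-)/2$. Then
$$\partial_r\psi_0=-\mathcal S\psi_0+\mathcal V_r\psi_1,\qquad \partial_r\psi_1=-\mathcal S\psi_1+\mathcal V_r\psi_0,$$
with $\psi_0(t_0)=\chi$ and $\psi_1(t_0)=0$. After the unitary Fourier transform, the form $Q$ becomes
$$Q(y)=D\int\big(|y'|^2+(4P^2\xi^2-2P)|y|^2\big)d\xi,\qquad D=\frac{\lambda^2}{2\nu^2}.$$

Let $\Phi$ be the even, $2k$-periodic function with $\Phi(0)=0$ and
$$\Phi'(\xi)=2P(1-\delta)\big(\operatorname{dist}(\xi,k\mathbb Z)-\sqrt k\big)_+\qquad(0\le\xi\le k).$$
It satisfies
$$\Phi(\xi)\le P\xi^2,\qquad \Phi(\xi\pm k)=\Phi(k)-\Phi(\xi),\qquad \Phi(k)=2P(1-\delta)\big(k/2-\sqrt k\big)^2.\tag{15}$$
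Define
$$y_0(\xi)=e^{\Phi(\xi)}\widehat\psi_0(\xi),\qquad y_1(\xi)=e^{\Phi(\xi+k)}\widehat\psi_1(\xi).$$
Multiplication by $f_r$ acts in frequency as two shifts by $\pm k$, with coefficients of modulus $b/2$. These shifts exchange the two weights exactly. The path $c$, and hence the feedback, affects only the phases of the coefficients.

Conjugating $\partial_\xi$ by either weight adds $\pm\Phi'$, and $|\Phi'|\le2P|\xi|$. The weighted coupling therefore still satisfies (12), with $\kappa$ replaced by $C\kappa$.

Conjugation changes the real part of the form of $\mathcal S$ to $Q(y)-D\int\Phi'^2|y|^2$. To bound this from below, choose smooth real cutoffs with $\eta_1^2+\eta_2^2=1$ and derivatives $O(k^{-1/2})$. Take $\eta_2=0$ on $|\xi|\le\sqrt k/2$ and $\eta_2=1$ on $|\xi|\ge\sqrt k$. The localization identity
$$Q(\eta_1y)+Q(\eta_2y)=Q(y)+D\int(\eta_1'^2+\eta_2'^2)|y|^2$$
and $Q(\eta_1y)\ge0$ imply, for large $k$,
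$$D\int_{|\xi|\ge\sqrt k}(4P^2\xi^2-2P)|y|^2\le Q(y)+\frac Ck\|y\|^2 .$$
Since $\Phi'^2\le(1-\delta)(4P^2\xi^2-2P)\mathbf 1_{|\xi|\ge\sqrt k}$, we obtain
$$Q(y)-D\int\Phi'^2|y|^2\ge\delta Q(y)-\frac Ck\|y\|^2 .$$
The energy identity and Young's inequality now give
$$\frac d{dr}\|y_1\|^2\le\frac Ck\|y_1\|^2+C\kappa\|y_1\|\|y_0\|+C\kappa^2\|y_0\|^2,\tag{16}$$
and the same inequality with the indices exchanged.

We have $\widehat\chi\propto e^{-\nu^2\xi^2/(2a)}$ and $\nu^2/(2a)>P$. By (15),
$$\|e^\Phi\widehat\chi\|+\|e^\Phi\widehat{z\chi}\|\le C.\tag{17}$$
Adding the two inequalities (16) shows that $\|y_0\|^2+\|y_1\|^2$ grows at rate at most $C(1/k+\kappa)=o(1)$. Since $t-t_0=O(k^2)$, this sum is at most $e^{o(k^2)}$ on $[t_0,t]$.

Next, bound the middle term of (16) by $\|y_1\|^2/k+Ck\kappa^2\|y_0\|^2$. Since $y_1(t_0)=0$, Gronwall's inequality gives $\|y_1(t)\|\le b\,e^{o(k^2)}$. By (15) and (17),
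$$|\langle\chi,\psi_1(t)\rangle|+|\langle z\chi,\psi_1(t)\rangle|\le b\,e^{-\Phi(k)+o(k^2)}.$$
Finally,
$$\rho(\tilde\psi^+)-\rho(\tilde\psi^-)=\frac{2\langle z\chi,\psi_1\rangle-2\rho(\tilde\psi^-)\langle\chi,\psi_1\rangle}{\langle\chi,\tilde\psi^+\rangle}.$$
By (13), the denominator is at least $c_0e^{-C\kappa T_k}=e^{-o(k^2)}$. Combining this with (11), (14) and (15) proves the lemma. *Q.E.D.*

**Theorem 1.** Let Assumptions 1 and 2 hold and fix $\delta\in(0,1)$. There is $k_0$, independent of $n$, $T$, $b$ and the feedback law, with the following property. For $k\ge k_0$ and $n,T\ge1$, the laws of the data under the two models (9) satisfy
$$\mathrm{TV}\le b\sqrt N\,e^{-(1-\delta)P_jk^2/2}+Ne^{-k^2\log k}.\tag{18}$$

*Proof:* Let $t_*$ be the first time at which some $Y_i^j$ has an increment of modulus $k\log k$ over an interval of length at most one. Put $t_*=T$ if this does not happen before $T$.

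Under either model, $w_i^j$ differs by at most $b/a_j$ from a stationary Ornstein–Uhlenbeck process. Gaussian tail bounds on unit intervals give
$$\mathbb P_\pm(t_*<T)\le CNe^{-c_0k^2\log^2k}.$$
Before $t_*$, Lemma 2 applies to channel $j$ of every vehicle. We use it with $\delta/2$ in place of $\delta$. The filters in the other channel coincide, because the density factors over the channels.

By (6) and Pinsker's inequality, the distance between the stopped laws is at most the first term of (18) for large $k$. Removing the stopping adds at most $\max_\pm\mathbb P_\pm(t_*<T)$. *Q.E.D.*

**Remark 1.** A learner can simulate additional sensor noise, sampling and communication limits from its data and seed. Theorem 1 therefore remains valid when any of these is present.

### 3.3 An optimal cooperative learning scheme

We use dither [17] to average out the nonlinearity, except during short coasting windows. The observers (8) then have Gaussian errors on both sides of each window, up to an approximation that can be made arbitrarily accurate. A deconvolution kernel, as in [9], removes these errors.

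Consider first the following *ideal experiment*. Fix finitely many disjoint windows $[t_0,t_0+h']$ for each vehicle. For each window, draw an independent vector $\mathsf c$ with density $\pi(\mathsf c)\propto(1+|\mathsf c|)^{-3}$.

- Inside the window, use $c(t)=e^{-A(t-t_0)}\mathsf c$ in (3). This corresponds to zero torque.
- Outside the windows, replace $F(w+c)$ in (3) by an unknown constant $F_0$ with $|F_0|\le\sup|F|$.

**Lemma 3.** Fix $n$, $T$, the windows and $\varepsilon>0$, and let $\mathcal F$ be either class of Section 2.1. There are randomized open-loop torques such that, for every $F\in\mathcal F$, the law of the data is within $\varepsilon$ in total variation of an ideal experiment.

*Proof:* Let $\bar F(w)$ be the average of $F(w+z)$ over $z\in M^{-1}\mathbb Z^2\cap[0,M)^2$, and put $F_0=\bar F(0)$. Uniform boundedness and Lipschitz continuity give
$$|\bar F(w)-F_0|\le C(1+|w|)/M.$$
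Outside the windows, let $c$ cycle rapidly through this grid, spending equal time at each point. Replace all jumps by short ramps outside the windows. Then $\tau=\dot c+Ac$ is admissible.

Couple the actual solution $w$ and the ideal solution $w^\circ$ through the same initial states, noises and vectors $\mathsf c$. Evaluate the difference between their drifts along $w^\circ$, and integrate it in time.

The paths $w^\circ$ have a bound and a modulus of continuity, with finite moments, that are uniform in $F$. Hence the supremum of this integral is arbitrarily small in mean square if we first take $M$ large, then the cycle short, and then the ramps short. By Gronwall's inequality, the same holds for $\sup_t|w-w^\circ|$, uniformly in $F$.

Conditionally on the hidden paths and the vectors $\mathsf c$, the divergence between the observation laws is $\frac12\sum_i\int|\sigma^{-1}(w_i-w_i^\circ)|^2dt$. Pinsker's inequality finishes the proof. *Q.E.D.*

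For $k\ge2$, let $K$ be the kernel of a smooth radial Fourier multiplier with values in $[0,1]$. The multiplier equals one on $|\xi|\le k$, vanishes on $|\xi|\ge k+1$, and has derivatives bounded independently of $k$. Define $\widetilde K$ by multiplying it by $e^{\xi^T\Sigma_\ell\xi/2}$. For the error $e$ of Lemma 1,
$$\mathbb E\widetilde K(y-e)=K(y).\tag{19}$$
Each Schwartz seminorm of $K$ is at most $Ck^C$. Each Schwartz seminorm of $\widetilde K$ is at most $Ck^Ce^{P(\ell)(k+1)^2/2}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with no bound on the torques, and fix $\ell>0$. For $\mathcal F=\mathcal N_\beta(L)$, fix any integer $p\ge1$ and put $p'=p$. For $\mathcal F=\mathcal B_s(L)$, put $p=1$ and $p'=1/2$. There are $C,T_0$ such that, for $T\ge T_0$, $n\ge1$, $k\ge2$ and $0<h\le1/p$,
$$\mathcal R(\mathcal F;n,T)\le\sup_{F\in\mathcal F}\|F-K*F\|_\Omega+Ck^C\Big(h^{p'}+\frac{e^{P(\ell)(k+1)^2/2}}{h\sqrt N}\Big).\tag{20}$$

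*Proof:* The loss is bounded, so by Lemma 3 it suffices to treat the ideal experiment, uniformly in $F_0$.

**Step 1: the design.** Use no windows in $[0,T/2]$. Then $Y_i(T/2)$ has mean $-\Gamma_TF_0$ and covariance $O(T)$, where $\Gamma_T$ is a known diagonal matrix with entries of order $T$. Averaging over the vehicles and projecting onto a ball gives a bounded estimate with
$$\mathbb E|\widehat F_0-F_0|^2\le C/N.$$

Divide $[T/2,T]$ into trials of length $2\ell+1$. Each trial contains a window of length $h'\in\{h,2h,\dots,ph\}$, with an observer interval on each side. For large $T_0$, each window length can be assigned to at least $c_0N$ trials.

In a given trial, let $U$ and $U'$ be the velocities at the two ends of the window. Apply (8) with $\widehat F_0$ in place of $F_0$, and add the known values of $c$. This gives
$$X_-=U+e_-+d_-,\qquad X_+=U'+e_++d_+,\qquad |d_\pm|\le C|\widehat F_0-F_0|.$$
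For $x\in\Omega$, form the statistic
$$S(x)=\frac{X_+-X_-}{\pi(\mathsf c)}\ \widetilde K\big(x-\Theta X_--(I-\Theta)X_+\big).\tag{21}$$

**Step 2: its mean.** Condition on the full history before the trial, and first suppose $d_\pm=0$. The factor $1/\pi(\mathsf c)$ turns the expectation over $\mathsf c$ into a Lebesgue integral. In that integral, substitute $u=\mathsf c+w(t_0)$.

Let $U^u_r$ be the solution of (2) with zero torque, started at $u$. Its driving noise is independent of $e_\pm$. By Lemma 1 and (19), the conditional mean of $S(x)$ is
$$M_x(h')=\int\mathbb E\,\Psi_u(U^u_{h'})\,du,\qquad \Psi_u(y)=(y-u)\,K\big(x-\Theta u-(I-\Theta)y\big).$$

We record a bound that justifies the operations below. For $r\le1$, we have $U_r^u=e^{-Ar}u+G$, where $G$ is a Gaussian variable plus a bounded term, uniformly in $u$. Let $y=Eu+G$, with $E$ any diagonal matrix satisfying $0\le E\le I$. Since $\Theta\ge I/2$, every fixed derivative of $\Psi_u$ at $y$ is bounded, for every $m$, by
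$$C_mk^{C_m}(1+|G|)^{C_m}(1+|u|)^{-m}.\tag{22}$$
The same bound holds after bounded shifts of the arguments. Restoring $d_\pm$ therefore changes the conditional mean by at most $Ck^C|\widehat F_0-F_0|$. No exponential factor appears here, because (19) has already been applied.

Let $\mathcal L=-H\cdot\nabla+\frac12\sum_j\nu_j^2\partial_j^2$. Dynkin's formula gives $M_x'(r)=\int\mathbb E\,\mathcal L\Psi_u(U_r^u)\,du$. At $r=0$, the second-order terms are constant multiples of derivatives of $K(x-u)$, and they integrate to zero. Thus
$$M_x(0)=0,\qquad M_x'(0)=-(K*H)(x)=-Ax-(K*F)(x).$$
For $\mathcal N_\beta(L)$, repeated use of Dynkin's formula and (22) gives $|M_x^{(p+1)}|\le Ck^C$ on $[0,1]$. For $\mathcal B_s(L)$, the Lipschitz continuity of $H$ and (22) give $|M_x'(r)-M_x'(0)|\le Ck^C\sqrt r$.

Choose $\gamma_1,\dots,\gamma_p$ with $\sum_j\gamma_jj^m=\mathbf 1_{m=1}$ for $1\le m\le p$. In both cases,
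$$\Big|h^{-1}\sum_j\gamma_jM_x(jh)-M_x'(0)\Big|\le Ck^Ch^{p'}.\tag{23}$$

**Step 3: its fluctuation.** The process $w$ has uniformly bounded moments, because $A>0$ and $F$ is bounded. Also,
$$1/\pi(u-w(t_0))\le C(1+|u|)^3(1+|w(t_0)|)^3.$$
The substitution of Step 2, with the analogue of (22) for $\widetilde K$, therefore gives
$$\mathbb E|\partial_x^\alpha S(x)|^2\le Ck^Ce^{P(\ell)(k+1)^2}\qquad(|\alpha|\le2).$$
Order the trials vehicle by vehicle, and by time within each vehicle. After their conditional means are subtracted, the statistics are martingale differences in the Sobolev space $H^2(\Omega)$, which embeds in $C(\Omega)$. An average of at least $c_0N$ of them has expected supremum norm at most
$$Ck^Ce^{P(\ell)(k+1)^2/2}N^{-1/2}.$$

Let $\bar S_j$ be the average of (21) over the trials with window length $jh$. Set
$$\widehat F(x)=-Ax-h^{-1}\sum_j\gamma_j\bar S_j(x).$$
The fluctuation bound, the bound for $\widehat F_0$ and (23) give (20). *Q.E.D.*

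**Remark 2.** The vehicles need to communicate only after the experiment. They first average their estimates of $F_0$, and then their statistics (21). Any connected communication graph suffices.

### 3.4 The exact learning rates

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $P$ be given by (7). Fix $s>1$, $\beta>0$ and $L>0$. As $T\to\infty$, uniformly in $n\ge1$,
$$\mathcal R(\mathcal B_s(L);n,T)=(1+o(1))\,L\Big(\frac P{\log nT}\Big)^{s/2},\tag{24}$$
$$\mathcal R(\mathcal N_\beta(L);n,T)=(nT)^{-\frac{\beta^2}{2\beta^2+4P}+o(1)}.\tag{25}$$
The upper bounds allow unrestricted torques. The lower bounds hold whenever $nT\to\infty$ with $T\ge1$, and under any restriction on the torques.

*Proof:* **Lower bounds.** Choose $j$ with $P_j=P$. For large $k$, the functions (9) satisfy $\|F_+-F_-\|_\Omega=2b$. The two losses of any estimator thus sum to at least $2b$. Integrating against the minimum of the two data laws gives Le Cam's bound
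$$\max_\pm\mathbb E_\pm\|\widehat F-F_\pm\|_\Omega\ge b\,(1-\mathrm{TV}).\tag{26}$$

For (24), take
$$b=Lk^{-s},\qquad k^2=\frac{\log N}{(1-\delta)P}.$$
Then $F_\pm\in\mathcal B_s(L)$, and (18) tends to zero. Apply (26) and let $\delta\to0$.

For (25), use the identity
$$L\int\sin(k\mu^j)\,e^{-|u-\mu|^2/\beta^2}d\mu=b\sin(ku^j),\qquad b=L\pi\beta^2e^{-\beta^2k^2/4},$$
in which $\pi$ is the usual constant. Riemann sums over $M^{-1}\mathbb Z^2\cap[-M,M]^2$ give networks $F_{\pm,M}\in\mathcal N_\beta(L)$. They converge to $F_\pm$ boundedly and locally uniformly. For each fixed strategy, Girsanov's theorem and dominated convergence give
$$\mathrm{KL}(\mathbb P_{F_\pm},\mathbb P_{F_{\pm,M}})=\frac12\sum_i\mathbb E_\pm\int_0^T|\nu^{-1}(F_\pm-F_{\pm,M})(u_i)|^2dt\to0 .$$
Since the loss is bounded, (26) also bounds the worst risk over $\mathcal N_\beta(L)$ from below. For $\delta<1/2$, take
$$k^2=\frac{\log N}{(1-2\delta)P+\beta^2/2}.$$
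Then (18) again tends to zero. Letting $\delta\to0$ gives the exponent in (25).

**Upper bounds.** Fix $\ell$ and a small $\delta>0$, and take $h=N^{-\delta}$ in Theorem 2.

On $\mathcal B_s(L)$, we have $\|F-K*F\|_\Omega\le Lk^{-s}$. With $k^2=(1-4\delta)\log N/P(\ell)$, the other terms in (20) are bounded by a negative power of $N$. Letting $\delta\to0$ and $\ell\to\infty$ proves (24).

For networks, let $\phi(u)=e^{-|u|^2/\beta^2}$. The Fourier transform of $\phi-K*\phi$ is a Gaussian times a smooth cutoff supported in $|\xi|\ge k$. Fourier inversion and integration by parts give
$$|(\phi-K*\phi)(u)|\le Ck^Ce^{-\beta^2k^2/4}(1+|u|)^{-3}.$$
Summing over unit squares yields $\|F-K*F\|_\Omega\le Ck^Ce^{-\beta^2k^2/4}$ on $\mathcal N_\beta(L)$. Choose $p\ge1/\delta$ and $k^2=\log N/(P(\ell)+\beta^2/2)$. Then (20) is at most
$$N^{-\frac{\beta^2}{2\beta^2+4P(\ell)}+\delta+o(1)}.$$
Letting $\delta\to0$ and $\ell\to\infty$ proves (25). *Q.E.D.*

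**Remark 3.** Theorem 3 limits identification, which is the cooperative learning objective of [1]. It does not exclude good tracking. Indeed, over the horizons covered by Theorem 1, every admissible controller produces almost the same pose statistics under $F_+$ and $F_-$.

### 3.5 Learning without torque

Large torques are used above to reach the exact limit. We now show that a logarithmic rate needs no torque at all.

**Theorem 4.** Let Assumption 1 hold, let $\mathcal F$ be either class of Section 2.1, and set $\tau_i\equiv0$. There are $C,\gamma>0$ and an estimator whose worst risk is at most $C(\log N)^{-\gamma}$ for all $T\ge2$. If instead $\sigma=0$, the bound is $CN^{-\gamma}$.

*Proof:* We may assume that $N$ is large. Use trials of length two. For a trial with midpoint $t_0$, put
$$X=\frac{Z(t_0)-Z(t_0-h)}h,\qquad \Delta=\frac{Z(t_0+2h)-2Z(t_0+h)+Z(t_0)}{h^2}.$$
Then $X=\bar U+e$, where $\bar U$ is the mean velocity on $[t_0-h,t_0]$. The error $e$ is Gaussian with covariance $\sigma^2/h$ and is independent of the velocity path.

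By (2), the conditional mean of $\Delta$ given the full history at $t_0$ is $-H(\bar U)+\epsilon$. Here $\epsilon$ depends only on the velocity path, and $\mathbb E|\epsilon|\le C\sqrt h$.

Fix a nonnegative Schwartz function $G_0$ with $G_0(0)>0$ and compactly supported Fourier transform. Put $G(y)=G_0(ky)$, and define $\widetilde G$ by Fourier division so that $\mathbb E\widetilde G(y-e)=G(y)$. Estimate $H(x)$ by
$$-\frac{\sum\Delta\,\widetilde G(x-X)}{\sum\widetilde G(x-X)},$$
where the sums run over all trials and the ratio is set to zero if its denominator vanishes. The error is $-S_1/S_0$, where $S_0$ and $S_1$ are the trial averages of $\widetilde G(x-X)$ and $(\Delta+H(x))\widetilde G(x-X)$.

Let $S_0^\circ,S_1^\circ$ be the corresponding averages of the conditional means at the starts of the trials. The martingale argument of Theorem 2, applied to $\widetilde G$ and $\Delta\widetilde G$, gives
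$$\mathbb E\|S_j-S_j^\circ\|_\Omega\le C(k/h)^Ce^{C\max_i\sigma_i^2k^2/h}N^{-1/2}\qquad(j=0,1).\tag{27}$$
For every $m$, we have $|y|G(y)\le k^{-1/2}G(y)+C_mk^{-m}$. Since $H$ is Lipschitz,
$$|S_1^\circ|\le Ck^{-1/2}S_0^\circ+R_1\ \text{ on }\Omega,\qquad \mathbb ER_1\le C_mk^{-m}+C\sqrt h .\tag{28}$$

It remains to bound $S_0^\circ$ from below. Suppose that a trial starts at velocity $u_*$. When $F=0$, the event $|u(t_0)-x|\le c_0/k$ has probability at least $c_0k^{-2}e^{-C|u_*|^2}$. For bounded $F$, Girsanov's theorem and the Cauchy–Schwarz inequality give the lower bound $c_0k^{-4}e^{-C|u_*|^2}$.

Let $V$ be the trial average of $|u_*|^2$. Jensen's inequality and $\mathbb E|\bar U-u(t_0)|\le C\sqrt h$ give
$$\inf_\Omega S_0^\circ\ge c_0k^{-4}e^{-CV}-R_0,\qquad \mathbb ER_0\le Ck\sqrt h .$$
The velocities have uniform Gaussian tails, so $\mathbb Ee^{c_0V}\le C$. Hence $V\le C\log k$ outside an event of probability $O(1/k)$.

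Take $m$ and $C_1$ sufficiently large, and put $h=k^{-C_1}$. Choose $k$ to be a sufficiently small power of $\log N$, or of $N$ if $\sigma=0$. By (27), (28) and Markov's inequality, $\|S_1/S_0\|_\Omega\le Ck^{-1/2}$ outside an event of probability $O(1/k)$. Subtracting $Ax$ and projecting onto a ball completes the proof. *Q.E.D.*

## 4 Example studies

We evaluate (25) for the linear friction coefficients $a_1=0.1$ and $a_2=0.2$ of the example in [1]. That example has no noise. For illustration we take $\nu_j=0.5$ and $\sigma_j=0.2$, which gives $P\approx0.05$.

By (25), accuracy $\varepsilon$ over $\mathcal N_\beta(L)$ requires a total driving time
$$nT=\varepsilon^{-2-4P/\beta^2+o(1)}.$$
The table lists values of these asymptotic exponents. They are not simulation results.

| Neuron width $\beta$ | Exponent of $1/(nT)$ in the error | Exponent of $1/\varepsilon$ in the driving time |
|---|---|---|
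| 0.70 | 0.415 | 2.4 |
| 0.35 | 0.275 | 3.6 |
| 0.10 | 0.045 | 22 |

Output feedback costs little when the neurons are much wider than $\sqrt P$. The cost grows quickly when they are narrower.

For $F=0$, the best causal observer has steady-state variance $\nu_j^2/(\lambda_j+a_j)$, which is nearly $2P_j$ in this example. The limit on learning is set by the smaller smoothing variance, because a learner can use later poses to locate earlier velocities.

## 5 Conclusion

For the noisy unicycle model (1)–(2), the cost of learning without velocity measurements is determined by the smoothing variance $P$. With unrestricted torque, dynamics of finite Fourier smoothness are resolved up to the wave number $\sqrt{\log(nT)/P}$ to leading order, and no feedback or communication scheme resolves more in the worst case. Doubling this resolution requires raising the total driving time to the fourth power. For Gaussian networks, the same mechanism adds $4P/\beta^2$ to the exponent of the required driving time.

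Two questions remain open. Under a fixed torque bound, the error for $\mathcal B_s(L)$ lies between two powers of $1/\log nT$, but the exact power is not determined here. Our results also do not cover a vehicle that rolls without slip and has white noise added directly to its measured pose.

## References

[1] X. Dong, P. Stegagno, C. Yuan and W. Zeng, Cooperative adaptive learning control for a group of nonholonomic UGVs by output feedback, arXiv:2002.10059, 2020.

[2] C. Wang and D. J. Hill, Learning from neural control, *IEEE Trans. Neural Networks* 17, 2006.

[3] W. Chen, C. Wen, S. Hua and C. Sun, Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus, *IEEE Trans. Automat. Control* 59, 2014.

[4] L. K. Vasiljevic and H. K. Khalil, Error bounds in differentiation of noisy signals by high-gain observers, *Systems Control Lett.* 57, 2008.

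[5] J. G. Romero, R. Ortega, L. Fang and A. Bobtsov, Adaptive compensation of nonlinear friction in mechanical systems without velocity measurement, arXiv:2508.00175, 2025.

[6] C. Yuan, M. Zhou and Y. Fu, Extended deterministic learning under local finite-time excitation, arXiv:2611.28540, 2026.

[7] Y. A. Kutoyants, *Statistical Inference for Ergodic Diffusion Processes*, Springer, 2004.

[8] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32, 2004.

[9] J. Fan and Y. K. Truong, Nonparametric regression with errors in variables, *Ann. Statist.* 21, 1993.

[10] S. Efromovich, Density estimation for the case of supersmooth measurement error, *J. Amer. Statist. Assoc.* 92, 1997.

[11] C. Butucea and A. B. Tsybakov, Sharp optimality in density deconvolution with dominating bias, I and II, *Theory Probab. Appl.* 52, 2008.

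[12] C. Lacour, Adaptive estimation of the transition density of a particular hidden Markov chain, *J. Multivariate Anal.* 99, 2008.

[13] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.

[14] D. C. Fraser and J. E. Potter, The optimum linear smoother as a combination of two optimum linear filters, *IEEE Trans. Automat. Control* 14, 1969.

[15] S. K. Mitter, On the analogy between mathematical problems of non-linear filtering and quantum physics, *Ricerche di Automatica* 10, 1979.

[16] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[17] G. Zames and N. A. Shneydor, Dither in nonlinear systems, *IEEE Trans. Automat. Control* 21, 1976.
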